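# Complete Orientation and Optimal Stopping in PC-style Local Causal Discovery Are coNP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery tries to decide whether a controlled direct effect (CDE) is identifiable by searching outward from the outcome. Loranchet and Assaad formalized what a PC-style search learns in $h$ hops as a local Markov equivalence class of directed acyclic graphs (DAGs). They summarized this class by a local essential graph (LEG) and proposed a stopping criterion intended to be optimal. We show how far this approach can be improved. For every fixed $h\ge1$, it is coNP-complete to decide whether an edge at the outcome is oriented in the LEG. It is also coNP-complete to decide whether the tests already prove that the CDE is not identifiable. The optimal stopping time cannot be approximated either. Unless P = NP, for every $\varepsilon>0$, every sound polynomial-time stopping rule based on PC-style tests runs for $\Omega(n)$ hops and visits all but $n^\varepsilon$ of the $n$ variables on some DAGs where the tests at three variables determine the answer. These bounds hold with perfect tests, no hidden variables, bounded degree and no spurious neighbors.

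## 1 Introduction

A controlled direct effect measures how a treatment $X$ changes an outcome $Y$ when the other parents of $Y$ are held fixed (Pearl, 2000). Its identifiability from observational data depends on the edges at $Y$ in the essential graph. The PC algorithm (Spirtes et al., 2000) learns that graph from conditional independence (CI) tests, and the rules of Meek (1995) find every implied orientation in polynomial time.

Since only the edges at $Y$ matter, Loranchet and Assaad (2025) run the PC search only at variables within $h$ hops of $Y$. Their algorithm is called **LocPC**. The DAGs that agree on its tests form a local Markov equivalence class (LMEC), and the LEG is defined to contain the local arrows common to this class. Their **LocPC-CDE** algorithm increases $h$ until the CDE is identified or a non-orientability criterion (NOC) holds. Their Theorem 7 states that non-identifiability could not have been determined at an earlier iteration.

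This raises two questions. Is there a local counterpart of Meek's theorem? Can an efficient algorithm stop as soon as its tests determine the answer?

In this paper, we prove that both answers are negative unless P = NP. Deciding a single arrow of the LEG is coNP-complete, and so is deciding whether one may stop. An elementary example shows that NOC can be late by a linear number of hops. Our main lower bound shows that every sound polynomial-time replacement has the same worst-case delay, up to a constant factor. It holds for identifiable and for non-identifiable effects, even if the rule is told every Markov blanket.

Our DAGs have bounded degree, so the global PC algorithm solves them in polynomial time. On these DAGs, polynomial time suffices and one hop suffices, but no PC-style search achieves both unless P = NP.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 embeds moral graphs in an LMEC. Sections 5 and 6 derive the lower bounds for the LEG and for CDE identification, and Section 7 concludes. Appendix A contains the proofs.

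## 2 Related Work

Local orientation algorithms include MB-by-MB (Wang et al., 2014), CMB (Gao and Ji, 2015) and LDECC (Gupta et al., 2023). A known weakness of PC-style local search is that it can retain spurious neighbors (Schubert et al., 2025; Loranchet and Assaad, 2025). Our obstruction occurs without them. Franquesa Monés et al. (2026) prove lower bounds on the number of CI tests. In our instances the tests are polynomially many, and the difficulty lies in drawing conclusions from them. By contrast, when all tests up to a fixed order are known for all pairs, Wienöbst and Liśkiewicz (2020) compute a representation of the compatible DAGs in polynomial time.

The closest technique is that of Verma and Pearl (1993), who proved that recognizing moral graphs is NP-complete. Li et al. (2019) extended this to maximum degree five. We reuse two devices of Verma and Pearl: a four-cycle that fixes the parents of a node, and a clique on the occurrences of a literal. Their question is whether a compatible DAG exists. Ours is whether all compatible DAGs agree at $Y$ when one of them is given, and all constraints must come from the tests at three nodes.

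Two other hardness results are related. Chickering et al. (2004) show that large-sample learning is NP-hard for distributions that need not be faithful to a DAG on the observed variables. Wang and Zhou (2026) show that complete orientation is NP-hard with latent variables and background knowledge. Their problem is polynomial at bounded degree when the knowledge concerns a fixed number of nodes. Our results hold at bounded degree under faithfulness, with neither latent variables nor background knowledge. We know of no earlier hardness result for the LEG or for local stopping rules.

## 3 Preliminaries

Let $\mathcal G$ be a DAG on a set $\mathbb V$ of $n$ nodes. We write $Pa$, $Ne$ and $An$ for parents, neighbors and ancestors, and a node is its own ancestor. The set $NeHood(Y,h,\mathcal G)$ consists of the nodes within distance $h$ of $Y$ in the skeleton. A *trek* is a path without colliders, and UC stands for unshielded collider. The *moral graph* $\mathcal G^m$ joins two nodes if they are adjacent or have a common child. The neighbors of a node in $\mathcal G^m$ form its Markov blanket.

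We assume causal sufficiency and perfect CI tests, so a test reports whether the $d$-separation $(A\perp B\mid\mathbb S)_{\mathcal G}$ holds. Its *order* is $|\mathbb S|$. We use four standard facts.

- **(F1)** $(A\perp B\mid\mathbb S)_{\mathcal G}$ holds if and only if $\mathbb S$ separates $A$ from $B$ in the moral graph of the subgraph induced by $An(\{A,B\}\cup\mathbb S)$ (Lauritzen et al., 1990).
- **(F2)** An inclusion-minimal $d$-separator of $A$ and $B$ is contained in $An(\{A,B\})$ (Tian et al., 1998).
- **(F3)** The parents of a node $d$-separate it from its other non-descendants. Its Markov blanket $d$-separates it from all remaining nodes (Pearl, 1988).
- **(F4)** Two DAGs are Markov equivalent if and only if they have the same skeleton and UCs (Verma and Pearl, 1990). The essential graph, which directs exactly the edges whose orientation is constant on the class, is computable in polynomial time (Meek, 1995).

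The local PC search at a node $D$ starts from the pool $\mathbb C_0=\mathbb V\setminus\{D\}$. At level $t=0,1,\dots$, it considers every test $D\perp W\mid\mathbb S$ with $W\in\mathbb C_t$, $\mathbb S\subseteq\mathbb C_t\setminus\{W\}$ and $|\mathbb S|=t$. The nodes that none of these tests separates form $\mathbb C_{t+1}$. Neighbors of $D$ never leave the pool. Any other node that never leaves it is a *spurious neighbor*.

The *transcript at $D$* lists all these tests with their answers. The *hop-$h$ transcript* collects the transcripts at all nodes of $NeHood(Y,h,\mathcal G)$.

**Definition 1 (LMEC and arrows of the LEG; Loranchet and Assaad, Definitions 3 and 4).** $LMEC(Y,h,\mathcal G)$ is the set of DAGs on $\mathbb V$ that give the same answers as $\mathcal G$ to the tests in its hop-$h$ transcript. For $A,B\in NeHood(Y,h,\mathcal G)$, the LEG $\mathcal L^{Y,h}$ contains $A\to B$ if and only if every DAG in this set does.

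The recursion displayed in their paper starts at order one, whereas their algorithm and examples start at order zero. We follow the latter. An LMEC is a union of Markov equivalence classes, and it can only shrink as $h$ grows.

We use their criterion for identifiability, so the correct output of LocPC-CDE is as follows.

**Definition 2 (Verdict and optimal hop).** The *verdict* of $\mathcal G$ is "null effect" if $X$ is a parent of $Y$ in no DAG Markov equivalent to $\mathcal G$. Otherwise, it is "identifiable with parent set $Pa(Y,\mathcal G)$" if the essential graph directs every edge at $Y$, and "non-identifiable" if it does not. The *optimal hop* $h^*(\mathcal G)$ is the least $h$ for which all DAGs in $LMEC(Y,h,\mathcal G)$ have the same verdict.

## 4 Moral Graphs in Local Markov Equivalence

Different nodes run the PC search to different orders. A node joined to a subgraph by a single path discards that subgraph by level one. A node joined to it by many disjoint paths keeps it long enough to learn its moral graph. We attach $Y$ to the same subgraph in both ways.

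For a DAG $\mathcal H$ with a distinguished node $Z$, let $\Delta(\mathcal H)$ consist of $Z$ and the nodes joined to $Z$ by a trek. These are the nodes that share an ancestor with $Z$.

**Definition 3 (Core).** A *core* is a DAG $\mathcal H$ on a set $\Gamma$, with a distinguished node $Z$ and two distinguished children $U_1,U_2$ of $Z$, such that:

- **(C1)** $\mathcal H^m$ has no isolated node, and $Z$ has maximum degree in $\mathcal H^m$;
- **(C2)** every node of $\Delta(\mathcal H)\setminus\{Z\}$ is adjacent to $Z$ in $\mathcal H$ or is joined to $Z$ by two treks with no common inner node.

Two cores are *similar* if they have the same distinguished nodes, the same moral graph and the same set $\Delta$.

**Definition 4 (Extension).** Let $\mathcal H$ be a core and $R\ge2$. Write $\deg$ for degrees in $\mathcal H^m$, and set $s=\deg(Z)+1$ and $k=s+1$. The DAG $\mathcal G_R(\mathcal H)$ adds the following to $\mathcal H$.

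1. **Path.** A directed path $Z=P_{R+1}\to P_R\to\dots\to P_1\to P_0$, with $X=P_1$ and $Y=P_0$.
2. **Relays.** For each $W\in\Gamma\setminus\{Z\}$, a set of $s-\deg(W)\ge1$ new nodes whose only parent is $W$. One relay of $U_1$ and one of $U_2$ are set aside. The others are numbered $L_1,\dots,L_r$.
3. **Band.** Nodes $D_0,\dots,D_b$ with $b=kR+r+k$, where $D_{b-1}$ and $D_b$ are the two relays set aside. There is an edge $D_j\to D_i$ whenever $i\le b-2$ and $0<j-i\le k$.
4. **Links.** The edge $Y\to D_0$ and the edges $L_t\to D_{kR+t}$ for $1\le t\le r$.

Similar cores are extended with the same numbering of relays. The extension has maximum degree at most $2k+1$, and the one-hop neighborhood of $Y$ is the chain $X\to Y\to D_0$.

The first theorem says that $R$ hops cannot tell similar cores apart.

**Theorem 1 (What $R$ hops miss).** *Let $\mathcal H$ and $\tilde{\mathcal H}$ be similar cores. Then $\mathcal G_R(\mathcal H)$ and $\mathcal G_R(\tilde{\mathcal H})$ have the same $h$-hop neighborhood and hop-$h$ transcript for every $h\le R$. These transcripts contain only tests of order at most $2k$ and leave no spurious neighbor. The two DAGs also have the same Markov blankets, and they agree on every test whose nodes all lie in the $R$-hop neighborhood.*

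The second says that one hop already fixes the moral graph of the core, however distant the core is.

**Theorem 2 (What one hop reveals).** *Let $\mathcal H$ be a core, let $\mathcal G'\in LMEC(Y,1,\mathcal G_R(\mathcal H))$, and let $\mathcal H'$ be the subgraph of $\mathcal G'$ induced by $\Gamma$. Then:*

1. *$\mathcal H'$ has the same moral graph as $\mathcal H$, and $\Delta(\mathcal H')\subseteq\Delta(\mathcal H)$;*
2. *if $Z$ has a parent in $\mathcal H'$, then $Pa(Y,\mathcal G')=\{X\}$;*
3. *if $Z$ has no parent in $\mathcal H'$, then $X-Y$ is an undirected edge of the essential graph of $\mathcal G'$.*

## 5 Hardness of local causal discovery

We build cores in which changing whether $Z$ has a parent requires satisfying a formula. Write $|\varphi|$ for the number of clauses of a formula $\varphi$.

**Theorem 3 (Reduction).** *There is an absolute constant $d$ with the following property. Given a 3-CNF formula $\varphi$ and $R\ge2$, one can construct DAGs $\mathcal G_I$ and $\mathcal G_N$ in time polynomial in $|\varphi|+R$. The verdict of $\mathcal G_I$ is "identifiable with parent set $\{X\}$", and that of $\mathcal G_N$ is "non-identifiable". Each $\mathcal G\in\{\mathcal G_I,\mathcal G_N\}$ satisfies the following.*

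1. ***Size.** It has maximum degree at most $d$ and $\Theta(R+|\varphi|)$ nodes. Three nodes lie in $NeHood(Y,1,\mathcal G)$, and $O(|\varphi|)$ lie outside $NeHood(Y,R,\mathcal G)$. Its hop-$R$ transcript is computable in polynomial time and leaves no spurious neighbor.*
2. ***Unsatisfiable case.** If $\varphi$ is unsatisfiable, then $h^*(\mathcal G)\le1$.*
3. ***Satisfiable case.** If $\varphi$ is satisfiable, then some $\tilde{\mathcal G}\in LMEC(Y,R,\mathcal G)$ has the other of the two verdicts. It has maximum degree at most $d$ and agrees with $\mathcal G$ on everything listed in Theorem 1.*

*In $\mathcal G_N$ and in the non-identifiable $\tilde{\mathcal G}$, the essential graph leaves $X-Y$ itself undirected.*

**Theorem 4 (Complexity of the LEG).** *Fix $h\ge1$. Given a DAG, nodes $X$ and $Y$, and the hop-$h$ transcript, it is coNP-complete to decide whether $\mathcal L^{Y,h}$ contains $X\to Y$. The problem is coNP-hard even if the input is the DAG alone, its maximum degree is at most $d$, and no node within $h$ hops of $Y$ has a spurious neighbor.*

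Hence no polynomial-time system of orientation rules is sound and complete for the LMEC unless P = NP.

Loranchet and Assaad (Theorems 3 and 4) obtain the arrows of the LEG from the UCs inside the neighborhood and Meek's rules. This construction can miss arrows that their definition requires, and seeing this needs no complexity assumption. For unsatisfiable $\varphi$, the one-hop neighborhood in $\mathcal G_I$ has no UC, yet $X\to Y$ holds throughout the LMEC. Theorem 4 shows that efficient additional rules cannot close this gap unless P = NP.

## 6 Hardness of local causal discovery for identifying CDE

NOC requires a subset of the current neighborhood that contains $Y$ and that no undirected edge of the learned graph leaves. A small example shows that this can happen much later than necessary.

**Proposition 1 (NOC is not optimal).** *For $n\ge5$, let $\mathcal G$ have the edges $W_{n-2}\to\dots\to W_1$, $W_1\to X$, $W_1\to Y$ and $X\to Y$. Its verdict is "non-identifiable" and $h^*(\mathcal G)\le1$, but NOC fails at every hop $1\le h\le n-4$.*

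Thus Theorem 7 of Loranchet and Assaad fails if it is read as a statement about what the tests imply. One might hope to repair it with a better criterion. The next theorem rules out an efficient exact criterion unless P = NP.

**Theorem 5 (Complexity of optimal stopping).** *Fix $h\ge1$. Given a DAG $\mathcal G$, nodes $X$ and $Y$, and the hop-$h$ transcript, it is coNP-complete to decide whether $h^*(\mathcal G)\le h$. Hardness holds under the restrictions of Theorem 4, both for DAGs with an identifiable CDE and for DAGs with a non-identifiable CDE.*

We now allow the criterion to be late. A *stopping rule* is a deterministic algorithm that receives $\mathbb V$, $X$, $Y$, $h$ and the hop-$h$ transcript. It either continues or stops with a verdict. It is *sound* if its verdict is never wrong, whichever DAG produced the input.

**Theorem 6 (Efficient stopping rules are not local).** *There is a constant $c>0$ such that the following holds unless P = NP. Fix a sound polynomial-time stopping rule and $\varepsilon>0$. Then there are arbitrarily large DAGs $\mathcal G$, of maximum degree at most $d$ and with a non-identifiable CDE, such that:*

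1. *$h^*(\mathcal G)\le1$ and $|NeHood(Y,1,\mathcal G)|=3$;*
2. *the rule stops at no hop $h\le R$, for some $R\ge cn$ with $|NeHood(Y,R,\mathcal G)|\ge n-n^\varepsilon$;*
3. *no node of $NeHood(Y,R,\mathcal G)$ has a spurious neighbor.*

*The same holds with an identifiable CDE. Both statements remain true if the rule also receives every Markov blanket and may run any test whose nodes all lie in $NeHood(Y,h,\mathcal G)$. Under the exponential time hypothesis, $n^\varepsilon$ can be replaced by $(\log n)^{1+\varepsilon}$.*

A search exhausts the connected component of $Y$ within $n-1$ hops, so the bound on hops is tight up to a constant factor.

## 7 Conclusion

The essential graph is easy to compute from a DAG, but deciding one arrow of the local essential graph is coNP-complete. Better rules may improve LocPC-CDE on many inputs. Unless P = NP, however, no efficient rule improves its worst-case delay by more than a constant factor.

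This work has three limitations. First, the bounds are worst-case, and we have not optimized the constant $d$. Second, $h^*$ refers to the LMEC, which records every test at each level, whereas an implementation may stop at the first separating set it finds. Third, the bounds do not cover algorithms that choose arbitrary tests. For example, $\mathcal G_I$ and its counterpart in Theorem 3 differ on the test $Y\perp Q_4\mid\{Q_1,Q_2\}$, in the notation of Appendix A.3, which the PC search prunes. We leave open whether unrestricted tests with one endpoint near $Y$ allow efficient optimal stopping.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The two extensions differ only in edges inside $\Gamma$, and nodes of $\Gamma$ have no parents outside $\Gamma$. They therefore have the same moral graph, and so the same Markov blankets. Distances up to $R$ from $Y$ also agree, and the $R$-hop neighborhood is
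$$\{P_0,\dots,P_R\}\cup\{D_0,\dots,D_{k(R-1)}\}.$$

**Band nodes.** Let $i\le k(R-1)$. Every relay is an ancestor of $D_i$. So is every node of $\Gamma$, since each has a relay except $Z$, which is a parent of $U_1$. For any test involving $D_i$, the ancestral set in (F1) thus contains $\Gamma$. This set and its moral graph are the same in both DAGs, so the test has the same answer. In particular, the transcripts at $D_i$ agree.

If $i\le k$, all proper descendants of $D_i$ are its neighbors, so its parents separate it from every non-neighbor. If $i>k$, its Markov blanket equals its set of $2k$ neighbors. In both cases (F3) shows that every non-neighbor leaves the pool by level $2k$. The remaining pool is too small for further tests.

**Path nodes.** Let $0\le i\le R$. We describe the transcript at $P_i$ using only the common set $\Delta$.

After level zero, the pool contains the nodes that share an ancestor with $P_i$. These are the other path nodes, the nodes of $\Delta$, their relays, and the band.

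We claim that for distinct $W,V$ in this pool, $P_i\perp W\mid V$ holds exactly in the following cases:

- (a) $W$ is a path node, and $V$ lies strictly between $P_i$ and $W$ on the path;
- (b) $W$ is neither a path node nor $D_0$, and $V\in\{P_{i+1},\dots,P_{R+1}\}$;
- (c) $W$ is a relay, and $V$ is its parent.

The node $D_0$ has no children. Hence any path with $D_0$ as an inner node is blocked unless we condition on $D_0$. The only other routes from $P_i$ start along the path of Definition 4, on which they meet no collider up to and including $Z$. This gives separation in (a) and (b). Case (c) follows from (F3).

In every other case we find a trek from $P_i$ to $W$ that avoids $V$.

- If $W$ is a path node, use the segment between $P_i$ and $W$.
- If $W=D_0$, the treks $P_i\to\dots\to Y\to D_0$ and $P_i\leftarrow\dots\leftarrow Z\to U_1\to\dots\to D_0$ have no common inner node.
- Otherwise, the segment $P_i\leftarrow\dots\leftarrow Z$ avoids $V$, and it suffices to find a trek from $Z$ to $W$ that avoids $V$. For $W\in\Delta$, use (C2). For a relay, apply (C2) to its parent and append the last edge. For $W=D_j$ with $1\le j\le b-2$, go through $U_1$ and $U_2$ to the top two band nodes and descend in steps of two. The two routes reach $D_{j+1}$ and $D_{j+2}$, and then $D_j$, without a common inner node.

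This proves the claim. After level one, the pool is $\{X,D_0\}$ if $i=0$, and the search ends. If $i\ge1$, the pool is $\{P_{i-1},P_{i+1},D_0\}$. At level two, $\{P_{i-1},P_{i+1}\}$ separates $D_0$ in both DAGs, and only the two true neighbors remain. The transcripts at $P_i$ therefore agree and leave no spurious neighbor.

Finally, consider a test inside the $R$-hop neighborhood. If it involves a band node, it was treated above. Otherwise it involves only path nodes, and routes through $D_0$ are blocked. Its answer is then determined by the path alone. ∎

### A.2 Proof of Theorem 2

Write $\mathcal G=\mathcal G_R(\mathcal H)$. Let $\mathbb B$ consist of the band, the relays and $Y$, and let $\mathbb P=\{P_1,\dots,P_R\}$. The sets $\Gamma$, $\mathbb P$ and $\mathbb B$ partition the nodes. For $W\in\Gamma\cup\mathbb P$, define
$$
\mathbb S_W=\begin{cases}
Ne(W,\mathcal H^m)\cup\{\text{relays of }W\}&\text{if }W\in\Gamma\setminus\{Z\},\\
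Ne(Z,\mathcal H^m)\cup\{Y\}&\text{if }W=Z,\\
\{P_{i-1},P_{i+1}\}&\text{if }W=P_i\in\mathbb P.
\end{cases}
$$
For $W\in\Gamma$ we have $|\mathbb S_W|=s\ge3$. We begin with a lemma on the transcript at $D_0$.

**Lemma 1.** *In $\mathcal G$, the following hold.*

1. *The transcript at $D_0$ contains every test $D_0\perp W\mid\mathbb S$ of order at most $2$, and every such test of order at most $s$ whose nodes lie in $\Gamma\cup\mathbb B$.*
2. *For $W\in\Gamma\cup\mathbb P$, the set $\mathbb S_W$ is a minimal $d$-separator of $D_0$ and $W$.*
3. *If $W\in\mathbb P$, then $\mathbb S_W$ separates no other node from $D_0$. If $W\in\Gamma$, it separates no other node of $\Gamma\cup\mathbb B$ from $D_0$.*

*Proof.* Every node is an ancestor of $D_0$. By (F1), $d$-separation from $D_0$ is therefore separation in $\mathcal G^m$.

In $\mathcal G^m$, band nodes whose indices differ by at most $k$ are adjacent. Every other node of $\mathbb B$ has $k+1$ band neighbors. Since $s=k-1$, we obtain:

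$(\ast)$ The subgraph of $\mathcal G^m$ induced by $\mathbb B$ stays connected after deleting any $s$ or fewer nodes.

An *exit* of $W\in\Gamma\setminus\{Z\}$ is an edge from $W$ to one of its relays. The only exit of $Z$ is the path from $Z$ to $Y$. Thus each $W\in\Gamma$ has $s-\deg(W)\ge1$ exits, all ending in $\mathbb B$, and exits of different nodes are disjoint.

Using its own exits and one exit of each neighbor in $\mathcal H^m$, a node $W\in\Gamma$ has $s$ paths to $\mathbb B$ that share only $W$. A node of $\mathbb P$ has two such paths, one to $Y$ and one through $Z$ and $U_1$. By $(\ast)$, separating a node of $\Gamma\cup\mathbb B$ from $D_0$ takes at least $s$ nodes, and separating a node of $\mathbb P$ takes at least two. These nodes are therefore still in the pool at levels $s$ and $2$ respectively. This proves item 1.

For $W\ne Z$, the set $\mathbb S_W$ is the set of neighbors of $W$ in $\mathcal G^m$. The set $\mathbb S_Z$ is the set of outside neighbors of $\{Z\}\cup\mathbb P$. Each $\mathbb S_W$ is thus a separator of the least possible size, which proves item 2.

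For item 3, the nodes of $\mathbb B\setminus\mathbb S_W$ remain connected to $D_0$ by $(\ast)$. If $W\in\Gamma$, then the nodes of $\mathbb S_W\setminus\Gamma$ lie on exits of $W$. Every other node of $\Gamma\setminus\mathbb S_W$ therefore keeps its exits. If $W=P_i$, then the nodes of $\Gamma\setminus\{Z\}$ keep their exits. The nodes $P_j$ with $j<i-1$ reach $Y$, and those with $j>i+1$ reach $U_1$. ∎

We now prove the theorem. The nodes $Y$ and $D_0$ lie in the one-hop neighborhood. By item 1, all tests involved in items 2 and 3 belong to the transcript at $D_0$. Hence items 2 and 3 also hold in $\mathcal G'$.

**Step 1: ancestors.** Let $\mathbb A=An(D_0,\mathcal G')$ and $W\in\Gamma\cup\mathbb P$. There is a node $W'\in\Gamma\cup\mathbb P$ with $W'\in\mathbb S_W$ and $W\in\mathbb S_{W'}$. This follows from (C1) if $W\in\Gamma$, and from $R\ge2$ if $W\in\mathbb P$.

Suppose $W\notin\mathbb A$. By (F2) applied to $\mathbb S_{W'}$, the node $W$ is an ancestor of $W'$, so $W'\notin\mathbb A$. By (F2) applied to $\mathbb S_W$, the node $W'$ is then an ancestor of $W$, which gives a cycle. Thus $W\in\mathbb A$, and (F2) gives $\mathbb S_W\subseteq\mathbb A$. In particular, $Y\in\mathbb A$.

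Let $\mathcal M'$ be the moral graph of the subgraph of $\mathcal G'$ induced by $\mathbb A$. Within $\mathbb A$, $d$-separation from $D_0$ is separation in $\mathcal M'$.

**Step 2: neighbors in $\mathcal M'$.** Let $W\in\Gamma\cup\mathbb P$, and let $V\notin\mathbb S_W$ be adjacent to $W$ in $\mathcal M'$. Then $V\ne D_0$, and $\mathbb S_W$ also separates $V$ from $D_0$.

For $W\in\mathbb P$ this contradicts item 3. Thus $Ne(W,\mathcal M')\subseteq\mathbb S_W$. The neighbors of $W$ separate it from $D_0$, so equality holds by minimality.

For $W\in\Gamma$, item 3 forces $V\in\mathbb P$. The previous case then forces $V=P_R$ and $W=Z$. Using minimality again, we obtain
$$
Ne(W,\mathcal M')=\mathbb S_W\quad\text{for }W\in(\Gamma\cup\mathbb P)\setminus\{Z\},\qquad Ne(Z,\mathcal M')\subseteq\mathbb S_Z\cup\{P_R\}.\tag{1}
$$

**Step 3: the core.** By (1), the subgraph of $\mathcal M'$ induced by $\Gamma$ is $\mathcal H^m$. Also, no node outside $\Gamma$ is adjacent in $\mathcal M'$ to two nodes of $\Gamma$. So any common child in $\mathbb A$ of two nodes of $\Gamma$ lies in $\Gamma$. Hence the moral graph of $\mathcal H'$ is $\mathcal H^m$.

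**Step 4: the path.** By (1) and $R\ge2$, no node of $\mathbb P$ lies in a triangle of $\mathcal M'$. Each pair $P_i,P_{i+1}$ is therefore adjacent in $\mathcal G'$ itself, and no node of $\mathbb P$ is a collider between its two neighbors. Thus $P_0,\dots,P_{R+1}$ is a trek in $\mathcal G'$.

The transcript at $Y$ separates every node except $X$ and $D_0$, so $Ne(Y,\mathcal G')\subseteq\{X,D_0\}$. Since $Y\in\mathbb A$, the node $D_0$ is not a parent of $Y$. Together with (1), this gives, for $1\le i\le R$,
$$
Pa(Y,\mathcal G')\subseteq\{X\},\qquad Pa(P_i,\mathcal G')\subseteq\{P_{i-1},P_{i+1}\},\qquad Pa(Z,\mathcal G')\subseteq\Gamma\cup\{P_R\}.
$$

Suppose $Z$ has a parent in $\Gamma$. An edge $P_R\to Z$ would make that parent adjacent to $P_R$ in $\mathcal M'$, contrary to (1). So $Z\to P_R$, and the whole trek is directed toward $Y$. This proves part 2.

Suppose $Z$ has no parent in $\Gamma$. Then the only edges into nodes of the trek are its own edges. Directing the whole trek either way preserves acyclicity, the skeleton and the UCs. By (F4), this proves part 3.

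In both cases, a trek in $\mathcal H'$ from a node $V$ to $Z$ extends to a trek from $V$ to $Y$, because no collider arises at $Z$. So $V$ survives level zero at $Y$ in $\mathcal G'$, and therefore in $\mathcal G$. By the description of that level in A.1, $V\in\Delta(\mathcal H)$. This completes part 1. ∎

### A.3 Proof of Theorem 3

We first normalize the formula, using the standard device of copying variables.

**Lemma 2.** *From $\varphi$ one can compute in polynomial time an equisatisfiable CNF formula $\psi$ with clauses $K_0,\dots,K_p$, where $p=O(|\varphi|)$, such that:*

1. *each clause has at most four literals, on distinct variables, and each variable occurs in one to three clauses;*
2. *two clauses share at most one variable;*
3. *the all-false assignment $\sigma_0$ satisfies every clause other than $K_0$.*

*Proof.* Remove repeated literals and tautological clauses. Take a new variable $w$, add $\neg w$ to every clause, and add the clause $K_0=(w)$.

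Now replace each variable $x$ that has $t$ occurrences by $\max(t,3)$ copies, using a different copy for each occurrence. Add the clauses $(\neg x_i\vee x_{i+1})$ cyclically, which force the copies to be equal. Items 1 and 2 hold by construction. Item 3 holds because every clause other than $K_0$ has a negative literal. ∎

**The common part.** For an assignment $\sigma$ of $\psi$, take the following nodes and edges.

- *Clause nodes.* Each clause $K_j$ has a *clause pair* $\{A_j,B_j\}$. Each clause node $W$ has four private nodes, with edges $F_3\to F_2\to W$ and $F_3\to F_4\to F_1\to W$.
- *Variable nodes.* For a literal $\ell$, let $\Lambda_\ell$ be the union of the pairs of the clauses containing $\ell$. Each variable $x$ has a node $T_x$ with parent set $\Lambda_\ell$, where $\ell\in\{x,\neg x\}$ is true under $\sigma$.
- *Witnesses.* For each $x$, each $\ell\in\{x,\neg x\}$, and each two-element subset of $\Lambda_\ell\cup\{T_x\}$ that is not a clause pair, add a node with exactly these two parents.
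- *Padding.* Add $Z$, and nodes $U_i,O_i$ with $Z\to U_i\leftarrow O_i$ for $1\le i\le q$. The constant $q\ge2$ is fixed below.

Because of the witnesses, the moral graph of this part depends on $\sigma$ only through the clause pairs. It contains $A_j-B_j$ exactly when $\sigma$ satisfies $K_j$.

**The switches.** We add one of two switches, each of which has two states. The tables give parent sets.

| Switch $I$ | Initial state | Alternative state |
|---|---|---|
| $Z$ | $Q_1,Q_2,Q_3$ | none |
| $Q_1$ | $Q_4$ | $Z$ |
| $Q_2$ | $Q_4,Q_5$ | $Z,Q_1$ |
| $Q_3$ | $Q_5$ | $Z,Q_1,Q_2$ |
| $Q_4$ | none | $Q_1,Q_2$ |
| $Q_5$ | $Q_4$ | $Q_2,Q_3$ |
| $T$ | $U_1,U_2,A_0,B_0$ | $Q_4,Q_5$ |
| $E_1$ | $T,Q_4$ | unchanged |
| $E_2$ | $T,Q_5$ | unchanged |
| $E_3$ | $T,U_1,U_2,A_0$ | unchanged |
| $E_4$ | $T,U_1,U_2,B_0$ | unchanged |

| Switch $N$ | Initial state | Alternative state |
|---|---|---|
| $Z$ | none | $T,Q$ |
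| $T$ | $Z,A_0,B_0$ | none |
| $Q$ | $Z,T$ | none |
| $E_1$ | $Z,T,A_0$ | unchanged |
| $E_2$ | $Z,T,B_0$ | unchanged |

Fix one switch. Let $\mathcal H$ consist of the common part for $\sigma_0$ and the initial state. If $\sigma$ satisfies $\psi$, let $\mathcal H_\sigma$ consist of the common part for $\sigma$ and the alternative state. These graphs are acyclic.

By Lemma 2, every node other than $Z$ has degree in $\mathcal H^m$ bounded by a constant independent of $\varphi$ and $q$. Fix $q$ to be at least this constant.

**Lemma 3.** *For either switch, $\mathcal H$ is a core. If $\sigma$ satisfies $\psi$, then $\mathcal H_\sigma$ is a core similar to $\mathcal H$.*

*Proof.* **Moral graphs.** Both contain every edge $A_j-B_j$. In $\mathcal H$, the edge $A_0-B_0$ comes from the common child $T$. In either state, the remaining contribution of the switch is as follows.

For switch $I$, it consists of the edges $Q_1Q_4$, $Q_2Q_4$, $Q_2Q_5$, $Q_3Q_5$, $Q_4Q_5$ and the cliques
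$$\{Z,Q_1,Q_2,Q_3\},\quad\{E_1,T,Q_4\},\quad\{E_2,T,Q_5\},\quad\{E_3,T,U_1,U_2,A_0\},\quad\{E_4,T,U_1,U_2,B_0\}.$$
For switch $N$, it consists of the cliques
$$\{Z,T,Q\},\quad\{E_1,Z,T,A_0\},\quad\{E_2,Z,T,B_0\}.$$
So the moral graphs agree. They have no isolated node and $\deg(Z)\ge2q$, so (C1) holds.

**The set $\Delta$.** In either state, the nodes that share an ancestor with $Z$ are exactly those in the first column of the table, together with $U_1,\dots,U_q$.

**Condition (C2).** For switch $N$, all other nodes of $\Delta$ are adjacent to $Z$. For switch $I$, so are $Q_1,Q_2,Q_3$ and the $U_i$. The next table lists the inner nodes of two treks from $Z$ to each remaining node.

| Endpoint | Initial state | Alternative state |
|---|---|---|
| $Q_4$ | $(Q_1)$ and $(Q_2)$ | the same |
| $Q_5$ | $(Q_2)$ and $(Q_3)$ | the same |
| $E_3$, $E_4$ | $(U_1)$ and $(U_2)$ | the same |
| $T$ | $(U_1)$ and $(U_2)$ | $(Q_1,Q_4)$ and $(Q_3,Q_5)$ |
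| $E_1$ | $(Q_1,Q_4)$ and $(U_1,T)$ | $(Q_1,Q_4)$ and $(Q_3,Q_5,T)$ |
| $E_2$ | $(Q_3,Q_5)$ and $(U_1,T)$ | $(Q_3,Q_5)$ and $(Q_1,Q_4,T)$ |

In each entry the two treks have no common inner node. ∎

**Lemma 4.** *Let $\mathcal H'$ be a DAG with moral graph $\mathcal M=\mathcal H^m$ and with $\Delta(\mathcal H')\subseteq\Delta(\mathcal H)$. For switch $I$, suppose $Z$ has no parent in $\mathcal H'$. For switch $N$, suppose $Z$ has a parent in $\mathcal H'$. Then $\psi$ is satisfiable.*

*Proof.* Parents and children refer to $\mathcal H'$. We use two properties of moral graphs. Two parents of a node are adjacent in $\mathcal M$. If an edge of $\mathcal M$ is absent from $\mathcal H'$, its endpoints have a common child, which is a common neighbor in $\mathcal M$.

**Step 1: each clause node $W$ has parent set $\{F_1,F_2\}$.** The cycle $F_1F_2F_3F_4$ is chordless in $\mathcal M$. If all its edges were in $\mathcal H'$, its last node in a topological order would have two parents that are non-adjacent in $\mathcal M$. So the endpoints of some cycle edge have a common child. Only the edge $F_1F_2$ has a common neighbor, and that neighbor is $W$. Thus $F_1\to W\leftarrow F_2$. A third parent of $W$ would be another common neighbor of $F_1$ and $F_2$.

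**Step 2: each $U_i$ has parent set $\{Z,O_i\}$.** Since $O_i\notin\Delta(\mathcal H)$, the nodes $O_i$ and $Z$ are not adjacent in $\mathcal H'$. The only neighbors of $O_i$ in $\mathcal M$ are $Z$ and $U_i$. Hence $Z\to U_i\leftarrow O_i$, and $U_i$ has no third parent.

**Step 3: $T$ is not a common child of $A_0$ and $B_0$.**

*Switch $I$.* We show that $Q_4\to T$. This suffices, since $Q_4$ and $A_0$ are not adjacent in $\mathcal M$.

Let $\mathbb Q=\{Z,Q_1,\dots,Q_5\}$. The only node outside $\mathbb Q$ with two $\mathcal M$-neighbors in $\mathbb Q$ is $T$, and those neighbors are $Q_4$ and $Q_5$. Suppose $Q_4\to T$ is absent, and let $V$ be the last node of $\mathbb Q$ in a topological order. Then $V$ has no child in common with another node of $\mathbb Q$. So all its $\mathcal M$-neighbors in $\mathbb Q$ are its parents, and they are pairwise adjacent in $\mathcal M$. This is impossible for each choice of $V$:

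- $Z$ has no parent;
- $Q_1$ and $Q_2$ each have the non-adjacent neighbors $Z$ and $Q_4$;
- $Q_3$ has the non-adjacent neighbors $Z$ and $Q_5$;
- $Q_4$ has the non-adjacent neighbors $Q_1$ and $Q_5$;
- $Q_5$ has the non-adjacent neighbors $Q_3$ and $Q_4$.

*Switch $N$.* Suppose $A_0\to T\leftarrow B_0$. Since $A_0\notin\Delta(\mathcal H)$, the node $T$ is not an ancestor of $Z$. Let $V$ be a parent of $Z$. It lies in $\Delta(\mathcal H)$, and it is neither $T$ nor, by Step 2, any $U_i$. Hence $V\in\{Q,E_1,E_2\}$, and $V$ is adjacent to $T$ in $\mathcal M$.

The edge $T\to V$ would make $T$ an ancestor of $Z$. The edge $V\to T$ would require $V$ to be adjacent in $\mathcal M$ to both $A_0$ and $B_0$, which it is not. Finally, the common neighbors of $V$ and $T$ lie in $\{Z,A_0,B_0\}$, and none of these is a child of $T$. Nothing accounts for the edge $V-T$ of $\mathcal M$, a contradiction.

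**Step 4: the assignment.** By Step 1, $A_j$ and $B_j$ are not adjacent in $\mathcal H'$, so they have a common child. Their common neighbors in $\mathcal M$ are other clause nodes and the nodes $T_x$ with $x$ occurring in $K_j$. For $j=0$ there are also $T,U_1,U_2$ in switch $I$, and $T,Z$ in switch $N$.

Steps 1–3 exclude the clause nodes, $U_1$, $U_2$ and $T$. The node $Z$ is excluded because $A_0\notin\Delta(\mathcal H)$. So for every $j$, some $T_x$ with $x$ occurring in $K_j$ is a common child of $A_j$ and $B_j$. We say that $x$ *serves* $K_j$.

Suppose $x$ serves a clause $K_i$ containing $x$ and a clause $K_j$ containing $\neg x$. Then $A_i$ and $A_j$ are adjacent in $\mathcal M$. By construction, $K_i$ and $K_j$ then share a literal, whose variable must differ from $x$. This contradicts item 2 of Lemma 2.

Each variable therefore has the same sign in all the clauses it serves. Giving it the corresponding value satisfies $\psi$. ∎

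*Proof of Theorem 3.* Let $\mathcal G_I$ and $\mathcal G_N$ be the extensions $\mathcal G_R(\mathcal H)$ for switches $I$ and $N$.

We first determine the verdicts. In the initial state of $I$ and the alternative state of $N$, the node $Z$ has two non-adjacent parents. By (F4), every DAG equivalent to the extension has this UC and no new UC on the path, so it contains $Z\to P_R\to\dots\to X\to Y$. The only other edge at $Y$ belongs to the UC $Y\to D_0\leftarrow D_1$. The verdict is thus "identifiable with parent set $\{X\}$".

In the other two states, $Z$ has no parent. Theorem 2, applied to the extension itself, shows that its essential graph leaves $X-Y$ undirected.

*Item 1.* For each switch, $k$ is an absolute constant and $|\Gamma|=O(|\varphi|)$. Let $d$ be the larger of the two values of $2k+1$. The extension has $(k+1)R+\Theta(|\varphi|)$ nodes, and $(k+1)R-k+2$ of them lie in the $R$-hop neighborhood. By Theorem 1, the transcript has bounded order and leaves no spurious neighbor. It is therefore computable in polynomial time using (F1).

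*Item 2.* Suppose $\varphi$ is unsatisfiable, and let $\mathcal G'\in LMEC(Y,1,\mathcal G)$. By part 1 of Theorem 2, its subgraph $\mathcal H'$ has the moral graph and the set $\Delta$ required in Lemma 4.

For switch $N$, it follows that $Z$ has no parent in $\mathcal H'$. By part 3 of Theorem 2, the verdict of $\mathcal G'$ is "non-identifiable".

For switch $I$, it follows that $Z$ has a parent in $\mathcal H'$, so $Pa(Y,\mathcal G')=\{X\}$. This holds throughout the LMEC, and hence throughout the Markov equivalence class of $\mathcal G'$. Every edge at $Y$ is therefore directed in its essential graph, and $\mathcal G'$ has the verdict of $\mathcal G_I$.

*Item 3.* If $\sigma$ satisfies $\psi$, take $\tilde{\mathcal G}=\mathcal G_R(\mathcal H_\sigma)$ and apply Lemma 3 and Theorem 1. ∎

### A.4 Proof of Theorems 4 and 5

A negative answer is certified by a DAG that agrees with the transcript and lacks $X\to Y$ (for Theorem 4) or has a different verdict (for Theorem 5). By (F1) and (F4), this certificate can be checked in time polynomial in the input. Both problems are thus in coNP.

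For hardness, apply Theorem 3 with $R=\max(h,2)$. Then
$$LMEC(Y,R,\mathcal G)\subseteq LMEC(Y,h,\mathcal G)\subseteq LMEC(Y,1,\mathcal G).$$
For both $\mathcal G_I$ and $\mathcal G_N$, items 2 and 3 show that $h^*(\mathcal G)\le h$ if and only if $\varphi$ is unsatisfiable. This proves Theorem 5.

If $\varphi$ is unsatisfiable, every DAG in $LMEC(Y,h,\mathcal G_I)$ contains $X\to Y$. If $\varphi$ is satisfiable, this class contains a DAG whose essential graph leaves $X-Y$ undirected, and so it contains a DAG with $Y\to X$. This proves Theorem 4. In both theorems, the stated restrictions follow from item 1. ∎

### A.5 Proof of Proposition 1

Let $\mathcal G'\in LMEC(Y,1,\mathcal G)$. It has the same transcripts as $\mathcal G$ at $X$, $Y$ and $W_1$. By (F3), two non-adjacent nodes are separated in the transcript at one of them. Hence $X,Y,W_1$ form a triangle in $\mathcal G'$. For $j\ge2$, the transcripts contain $X\perp W_j\mid W_1$ and $Y\perp W_j\mid W_1$. So $X$ and $Y$ have no neighbors outside the triangle.

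If $W_1$ is a parent of both $X$ and $Y$, then reversing the edge between $X$ and $Y$ gives a Markov equivalent DAG. Otherwise, $X$ or $Y$ is a parent of $W_1$. The separations above then prevent any $W_j$ from being a parent of $W_1$. The triangle has no outside parent and can be reordered freely. In both cases, the verdict of $\mathcal G'$ is "non-identifiable".

The DAG $\mathcal G$ has no UC, so LocPC orients no edge. At hop $h\le n-4$, the only edge leaving the neighborhood is $W_h-W_{h+1}$. The "no non-collider" rule of Loranchet and Assaad (Theorem 3, item 6) leaves it undirected, because $(W_h,W_{h+1},W_{h+2})$ is a non-collider triple. An undirected path thus joins $Y$ to a node outside the neighborhood. Every subset of the neighborhood containing $Y$ is left by an undirected edge, so NOC fails. ∎

### A.6 Proof of Theorem 6

We may assume $\varepsilon\le1$. For a formula $\varphi$ with at least two clauses, set $R=|\varphi|^{\lceil2/\varepsilon\rceil}$. Let $\mathcal G$ be $\mathcal G_N$ for the non-identifiable statement and $\mathcal G_I$ for the identifiable one. By item 1 of Theorem 3, $R\ge cn$ for an absolute constant $c>0$. For large $|\varphi|$, the $O(|\varphi|)$ nodes outside the $R$-hop neighborhood number at most $n^\varepsilon$.

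Run the rule on $\mathcal G$ for $h=0,\dots,R$. Its inputs, including the Markov blankets and the answers to any additional permitted tests, can be computed from $\mathcal G$. The whole simulation takes time polynomial in $n$.

If $\varphi$ is satisfiable, the rule receives exactly the same information from $\mathcal G$ and $\tilde{\mathcal G}$, whose verdicts differ. By soundness, it does not stop.

Suppose it stopped by hop $R$ for all sufficiently large unsatisfiable $\varphi$. The simulation would then decide 3-SAT in polynomial time. So unless P = NP, it fails to stop for arbitrarily large unsatisfiable $\varphi$. For these formulas, $h^*(\mathcal G)\le1$ by item 2 of Theorem 3, and the remaining properties follow from item 1.

For the last statement, choose a rational $\alpha$ with $1/(1+\varepsilon)<\alpha<1$, and set $R=2^{\lceil|\varphi|^\alpha\rceil}$. The number of nodes outside the neighborhood is $O((\log n)^{1/\alpha})$, which is eventually at most $(\log n)^{1+\varepsilon}$. The simulation now takes time $2^{o(|\varphi|)}$. Under the exponential time hypothesis, 3-SAT cannot be decided in time subexponential in the number of clauses (Impagliazzo et al., 2001), so the same argument applies. ∎
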